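# A Short Proof That Segregated Graphs Are Closed Under Marginalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs combine directed and undirected dependence, but the conditional independences that survive when some variables are hidden need not be those of any chain graph. Shpitser showed that they are always those of a *segregated graph*, a mixed graph in which undirected and bidirected edges never meet. More generally, he showed that segregated graphs are closed under marginalization. His proof uses two nested inductions and reroutes connecting walks after each change to the graph.

We give a short, self-contained proof of the full theorem. All obstructions to latent projection are removed in a single step, which is justified by exhibiting one red and blue coloring that certifies a separation both before and after the step. The construction involves no choices, so the resulting graph keeps every symmetry of the hidden variable graph.

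## 1 Introduction

A standard way to handle hidden variables in a graphical model is to pass to a mixed graph on the observed variables that encodes the same conditional independences among them. For directed acyclic graphs (DAGs), the latent projection of Verma and Pearl [13] and the ancestral graphs of Richardson and Spirtes [5] both serve this purpose.

There are also several solutions for chain graphs with the Lauritzen-Wermuth-Frydenberg Markov property [2]. Sadeghi's chain mixed graphs and anterial graphs [6] are closed under marginalization, and Meek and Sadeghi [4] have recently studied equivalence in wider classes. In these graphs, undirected and bidirected edges may meet. The segregated graphs (SGs) of Shpitser [9] forbid this, which gives them a convenient factorization. The main theorem of [9] (Theorem 4.1 and Corollary 4.1 there) says that the restriction loses nothing: every margin of an SG, and so of a chain graph, is represented by an SG. Sherman and Shpitser [8] later defined a direct projection for *block-safe* hidden sets, in which no hidden vertex belongs to, or is a parent of, a non-trivial undirected block.

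We reprove the theorem for arbitrary SGs and arbitrary hidden sets. We keep the plan of [9], which is to detach certain vertices from their blocks and then project. Most of the work in [9] lies in the detaching, since orienting an edge changes which parts of a walk are colliders. We detach all the vertices at once, and we compare certificates of separation rather than connecting walks. The certificates obey two local rules, and one argument checks these rules in both graphs. Our proofs rely on no external results.

Section 2 carries out the construction on an example. Section 3 gives definitions and the coloring criterion. Section 4 gives the general construction and the theorem, and section 5 compares the argument with the original. Complete proofs are in the supplementary material at the end.

## 2 Motivating Example: Interference with a Hidden Common Cause

Four units in a row receive treatments $T_1,\dots,T_4$, and the outcomes of adjacent units interfere. The two outer units share a hidden cause $U$. The chain graph has edges

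$$T_i\to Y_i\ \ (1\le i\le 4),\qquad Y_1-Y_2-Y_3-Y_4,\qquad Y_1\leftarrow U\to Y_4 .$$

Replacing $U$ by $Y_1\leftrightarrow Y_4$ would make a bidirected edge meet undirected ones. So we first move $Y_1$ and $Y_4$ out of their block. Each receives all five parents of the block, and the undirected path becomes $Y_1\to Y_2-Y_3\leftarrow Y_4$. Replacing $U$ by $Y_1\leftrightarrow Y_4$ now gives an SG.

For intuition, imagine drawing $(Y_1,Y_4)$ given the parents of the block, and then drawing $(Y_2,Y_3)$. The randomness shared by $Y_1$ and $Y_4$ can be stored in $U$, where no observer sees it.

The resulting SG is unchanged when the row of units is reversed. The procedure in [9] treats $Y_1$ and $Y_4$ in turn, and ends with an extra edge, $Y_1\to Y_4$ or $Y_4\to Y_1$, according to which went first.

## 3 Background and Preliminaries

Graphs are finite and loopless. Their edges are *lines* ($-$), *arrows* ($\to$) and *bidirected edges* ($\leftrightarrow$). A *walk* may repeat vertices and edges, and may have length zero. It is *partially directed* if each of its edges is a line or an arrow pointing forward.

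A graph is a *segregated graph* (SG) if no closed partially directed walk contains an arrow, and no vertex meets both a line and a bidirected edge. A *chain graph* (CG) is an SG without bidirected edges.

A *block* is a connected component of the graph formed by the lines. It is *trivial* if it is a single vertex. The *parents* $\mathrm{pa}(\mathbf K)$ of a block $\mathbf K$ are the tails of the arrows into $\mathbf K$. The blocks of a CG can be ordered so that every arrow points from an earlier block to a later one. The *boundary* $\mathrm{bd}(V)$ is the set of $U$ with $U\to V$ or $U-V$.

The *sections* of a walk are its maximal subwalks made of lines, possibly of length zero. A section is a *collider* if it is both preceded and followed by an edge with an arrowhead at the section. A walk is *open* given $\mathbf C$ if its collider sections meet $\mathbf C$ and its other sections avoid $\mathbf C$. For disjoint $\mathbf A,\mathbf B,\mathbf C$, we write $(\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C)_{\mathcal G}$ if no walk from $\mathbf A$ to $\mathbf B$ is open given $\mathbf C$. This is the s-separation of [9].

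Two graphs *agree on* $\mathbf O$ if they have the same separations with $\mathbf A,\mathbf B,\mathbf C\subseteq\mathbf O$. For $\mathcal G$ with vertex set $\mathbf V$, the model $\mathcal P(\mathcal G)^{\mathbf W}$ consists of the distributions on $\mathbf V\setminus\mathbf W$ in which every separation of $\mathcal G$ not involving $\mathbf W$ holds as a conditional independence. We write $\mathcal P(\mathcal G)$ when $\mathbf W$ is empty.

Fix disjoint $\mathbf A,\mathbf B,\mathbf C$ in a CG. A *separating coloring* assigns red or blue to some of the vertices outside $\mathbf C$, so that $\mathbf A$ is red, $\mathbf B$ is blue, and two rules hold.

- **(C1)** If $V$ is colored, every vertex of $\mathrm{bd}(V)\setminus\mathbf C$ has the color of $V$.
- **(C2)** If a block $\mathbf K$ meets $\mathbf C$, then $\mathrm{pa}(\mathbf K)\setminus\mathbf C$ is all red or all blue.

**Lemma 3.1** *In a CG $\mathcal G$, $(\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C)_{\mathcal G}$ holds if and only if a separating coloring exists.*

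This is a variant of the classical moralization criterion [2], whose equivalence with walk separation is due to Studený and Bouckaert [10, 11]. Similar two-sided certificates for directed graphs appear in [1, 3]. We prove it directly, by a reachability argument in the spirit of Bayes-ball [7].

## 4 A Canonical Segregated Graph for a Marginal Model

We define two operations on a CG whose vertices are divided into a hidden set $\mathbf H$ and an observed set $\mathbf O$. *Lifting* ensures that no non-trivial block has a hidden parent (Lemma 4.1). *Projection* then removes $\mathbf H$ and leaves an SG (Lemma 4.2). Every SG is itself the projection of a CG, so the general case follows (Theorem 4.1).

Call a vertex $V$, hidden or observed, *exposed* if there is a walk

$$U_0\to U_1-\cdots-U_k=V,\qquad k\ge 1,\quad U_0,\dots,U_{k-1}\in\mathbf H. \tag{1}$$

The *lift* $\mathcal G^{\uparrow}$ is obtained by making the following changes in every block $\mathbf K$ of $\mathcal G$. Delete each line with two exposed ends. Turn each line with one exposed end into an arrow out of that end. Draw an arrow from every parent of $\mathbf K$ to every exposed vertex of $\mathbf K$. Thus, for $V\in\mathbf K$,

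$$\mathrm{bd}_{\mathcal G^\uparrow}(V)=\begin{cases}\mathrm{pa}_{\mathcal G}(\mathbf K)&\text{if $V$ is exposed,}\\ \mathrm{bd}_{\mathcal G}(V)&\text{otherwise.}\end{cases} \tag{2}$$

**Lemma 4.1** *If $\mathcal G$ is a CG, then $\mathcal G^\uparrow$ is a CG in which no non-trivial block has a hidden parent, and it agrees with $\mathcal G$ on $\mathbf O$.*

The reason is that hidden vertices are never in $\mathbf C$, so (1) ties the color of an exposed vertex to that of the parents of its block. Lifting therefore only rearranges edges among vertices that can be given a single color. The added arrows have precedents in [9, Lemma 4.3] and [6, Algorithm 1], and the splitting of blocks has precedents in [9, Lemma 4.1] and [12].

A *link* is a walk of positive length with observed ends (possibly equal), hidden interior vertices, and no collider section. In a link, all backward arrows precede all forward arrows. The *projection* $\pi(\mathcal G)$ has vertex set $\mathbf O$. For distinct $U,V$ it contains

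- $U-V$ if some link from $U$ to $V$ has no arrows;
- $U\to V$ if some link from $U$ to $V$ has a forward arrow and no backward arrow;
- $U\leftrightarrow V$ if some link from $U$ to $V$ has arrows of both kinds.

**Lemma 4.2** *If $\mathcal G$ is a CG in which no non-trivial block has a hidden parent, then $\pi(\mathcal G)$ is an SG, and it agrees with $\mathcal G$ on $\mathbf O$.*

This is the usual latent projection [13], with sections in the role of vertices, as in [6, 9].

Now let $\mathcal G$ be any SG with vertex set $\mathbf V$, and let $\mathbf W\subseteq\mathbf V$. As in the canonical DAG of [5], form $\mathcal G_0$ by replacing each edge $U\leftrightarrow V$ with $U\leftarrow L\to V$, using a new vertex $L$ for each edge. Let $\mathbf L$ be the set of new vertices. With $\mathbf H=\mathbf W\cup\mathbf L$ as the hidden set, define

$$\mathcal G^*\equiv\pi\big(\mathcal G_0^{\uparrow}\big).$$

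**Theorem 4.1** *For every SG $\mathcal G$ and every $\mathbf W\subseteq\mathbf V$, the graph $\mathcal G^*$ is an SG with vertex set $\mathbf V\setminus\mathbf W$ that agrees with $\mathcal G$ on $\mathbf V\setminus\mathbf W$. In particular, $\mathcal P(\mathcal G)^{\mathbf W}=\mathcal P(\mathcal G^*)$.*

This gives Corollary 4.1 of [9], and Theorem 4.1 of [9] is the case $|\mathbf W|=1$.

## 5 Discussion and Conclusions

The proof in [9] removes hidden vertices one at a time, and for each of them detaches its children one at a time. It needs separate arguments about walks for adding arrows, orienting lines, inserting shortcuts and deleting the vertex. The orientation step splits and merges sections, and requires a long case analysis in each direction.

The present proof has neither induction. The analysis of added arrows and oriented lines is replaced by one instruction, which serves in both directions: give the uncolored vertices of a block the color of its parents. Open walks in two graphs are compared only in the projection, where no section changes its collider status.

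Since the construction makes no choices, every automorphism of $\mathcal G$ that preserves $\mathbf W$ restricts to an automorphism of $\mathcal G^*$. As in [9], the theorem concerns conditional independences only, and the arrows of $\mathcal G^*$ need not be causal. The factorization of SG models in section 5 of [9] is a separate result, which we neither use nor reprove.

---

# Supplementary Material

## 1 Proofs

**Lemma 3.1.** *In a CG $\mathcal G$, $(\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C)_{\mathcal G}$ holds if and only if a separating coloring exists.*

*Proof:* Call a section *free* if it is not preceded by an arrow pointing into it.

Assume the separation holds. Color $V\notin\mathbf C$ red if some open walk from $\mathbf A$ ends at $V$ in a free section, and blue if no open walk from $\mathbf A$ ends at $V$. Then $\mathbf A$ is red and $\mathbf B$ is blue.

For (C1), let $V\notin\mathbf C$ and $U\in\mathrm{bd}(V)\setminus\mathbf C$. A walk showing that $V$ is red extends by one edge to show that $U$ is red. An open walk to $U$ extends to an open walk to $V$, so if $V$ is blue, so is $U$. For (C2), let $\mathbf K$ meet $\mathbf C$, and suppose some $P\in\mathrm{pa}(\mathbf K)\setminus\mathbf C$ is not blue. For any $Q\in\mathrm{pa}(\mathbf K)\setminus\mathbf C$, extend an open walk from $\mathbf A$ to $P$ by $P\to\circ-\cdots-\circ\leftarrow Q$, passing through a vertex of $\mathbf K\cap\mathbf C$. This shows that $Q$ is red.

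Conversely, take a separating coloring and an open walk from $\mathbf A$. By (C1), each non-collider section is all red, all blue or uncolored. We claim that none is blue, and that the free ones are red. The first section is red. Suppose the claim holds for a non-collider section $\rho$, and let $\sigma$ be the next one. Collider sections cannot be consecutive in a CG, so there are three patterns.

- If $\rho\to\sigma$, then $\sigma$ is not free, and by (C1) it is not blue.
- If $\rho\leftarrow\sigma$, then $\rho$ is free and hence red, so $\sigma$ is red by (C1).
- If $\rho\to\kappa\leftarrow\sigma$, then $\kappa$ meets $\mathbf C$ and $\rho$ is not blue, so $\sigma$ is red by (C2).

Hence the last section is not blue, and the walk does not end in $\mathbf B$. □

**Lemma 4.1.** *If $\mathcal G$ is a CG, then $\mathcal G^\uparrow$ is a CG in which no non-trivial block has a hidden parent, and it agrees with $\mathcal G$ on $\mathbf O$.*

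*Proof:* Order the blocks of $\mathcal G$ so that arrows point forward, and split each into its exposed part followed by the rest. Lines of $\mathcal G^\uparrow$ stay within a part and arrows point to later parts, so $\mathcal G^\uparrow$ is a CG. A vertex $V$ in a non-trivial block of $\mathcal G^\uparrow$ is unexposed. An arrow $U\to V$ is then an arrow of $\mathcal G$, or comes from a line with $U$ exposed. In both cases $U$ is observed, since otherwise $V$ would be exposed.

Fix disjoint $\mathbf A,\mathbf B,\mathbf C\subseteq\mathbf O$ and a separating coloring of $\mathcal F$, where $\mathcal F$ is either $\mathcal G$ or $\mathcal G^\uparrow$. By Lemma 3.1, it suffices to extend it to a separating coloring of both graphs.

Call a vertex *marked* if it is colored or lies in $\mathbf C$. If a block of $\mathcal F$ has a marked vertex, its parents outside $\mathbf C$ are all red or all blue, by (C2) if the block meets $\mathbf C$ and by (C1) otherwise. In particular its parents are all marked. The same conclusion therefore holds for every block with a partially directed walk to a marked vertex.

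We treat each block $\mathbf K$ of $\mathcal G$ separately, securing the rules in both graphs for the vertices and blocks inside $\mathbf K$. Coloring more vertices of $\mathbf K$ cannot break a rule at a vertex or block outside $\mathbf K$. If $\mathbf K$ has no marked vertex, its rules are vacuous. If it has no exposed vertex, its rules are the same in both graphs.

Otherwise, take a shortest path of $\mathcal G$ within $\mathbf K$ from an exposed vertex $S$ to a marked vertex. Only its first vertex is exposed, so it is partially directed in both graphs. The block of $S$ in $\mathcal F$ is $\mathbf K$ or $\{S\}$, and either way its parent set is $\mathrm{pa}_{\mathcal G}(\mathbf K)$. Hence $\mathrm{pa}_{\mathcal G}(\mathbf K)\setminus\mathbf C$ is all of one color, say red. No exposed $V\in\mathbf K$ is blue, because (C1) would carry blue back to the hidden parent $U_0$, along (1) in $\mathcal G$ or along $U_0\to V$ in $\mathcal G^\uparrow$.

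*Color every uncolored vertex of $\mathbf K\setminus\mathbf C$ red.* The rules inside $\mathbf K$ now hold in both graphs:

- Each parent of a block inside $\mathbf K$ lies in $\mathrm{pa}_{\mathcal G}(\mathbf K)$ or is an exposed vertex of $\mathbf K$. It is therefore red or in $\mathbf C$, which gives (C2).
- A blue $V\in\mathbf K$ was already blue and is unexposed. Its boundary is the same in both graphs by (2), so (C1) holds at $V$.
- For a red $V\in\mathbf K$, each boundary vertex outside $\mathbf C$ is either a red parent of $\mathbf K$ or a colored vertex joined to $V$ by a line of $\mathcal G$. The latter cannot be blue, by the preceding item. So (C1) holds at $V$. □

**Lemma 4.2.** *If $\mathcal G$ is a CG in which no non-trivial block has a hidden parent, then $\pi(\mathcal G)$ is an SG, and it agrees with $\mathcal G$ on $\mathbf O$.*

*Proof:* If a link has arrows of both kinds, its first and last arrows have hidden tails and point into the blocks of its ends. These blocks are therefore trivial. So the ends meet no line in $\mathcal G$, and hence none in $\pi(\mathcal G)$. A closed partially directed walk with an arrow in $\pi(\mathcal G)$ would expand to one in $\mathcal G$. Thus $\pi(\mathcal G)$ is an SG.

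Fix disjoint $\mathbf A,\mathbf B,\mathbf C\subseteq\mathbf O$. Let $\alpha$ be a concatenation of links, each with distinct ends, and let $\alpha^*$ be the corresponding walk in $\pi(\mathcal G)$. A link gives a line exactly when it has no arrows. It gives an arrowhead at an end exactly when its arrow nearest that end points toward it. So the sections of $\alpha^*$ are the sections of $\alpha$ that meet $\mathbf O$, with hidden vertices erased and collider status unchanged. The other sections of $\alpha$ are hidden non-colliders. Hence $\alpha$ is open if and only if $\alpha^*$ is.

Every walk from $\mathbf A$ to $\mathbf B$ in $\pi(\mathcal G)$ has the form $\alpha^*$. It remains to check that a shortest open walk from $\mathbf A$ to $\mathbf B$ in $\mathcal G$ has the form $\alpha$. Cut it at each visit to $\mathbf O$. The pieces are links, since a hidden collider section would miss $\mathbf C$. Suppose one piece has equal ends $U$. As $\mathcal G$ is a CG, this piece has no arrows or has arrows of both kinds.

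In the first case, deleting the piece removes only hidden vertices and a repeat of $U$ from one section. In the second case $U$ meets no line, so each of the two visits to $U$ is a section, with an arrowhead supplied by the piece. If $U\in\mathbf C$, both visits also have an arrowhead from outside the piece. If $U\notin\mathbf C$, neither does. Deleting the piece merges the visits into a section that is a collider exactly when $U\in\mathbf C$. Both cases give a shorter open walk, a contradiction. □

**Theorem 4.1.** *For every SG $\mathcal G$ and every $\mathbf W\subseteq\mathbf V$, the graph $\mathcal G^*$ is an SG with vertex set $\mathbf V\setminus\mathbf W$ that agrees with $\mathcal G$ on $\mathbf V\setminus\mathbf W$. In particular, $\mathcal P(\mathcal G)^{\mathbf W}=\mathcal P(\mathcal G^*)$.*

*Proof:* The vertices of $\mathbf L$ have only outgoing arrows, so $\mathcal G_0$ is a CG. Since $\mathcal G$ is segregated, none of them is a parent of a non-trivial block. With only $\mathbf L$ hidden, the projection of $\mathcal G_0$ is $\mathcal G$, so these two graphs agree on $\mathbf V$ by Lemma 4.2. With $\mathbf W\cup\mathbf L$ hidden, Lemmas 4.1 and 4.2 show that $\mathcal G^*=\pi(\mathcal G_0^\uparrow)$ is an SG that agrees with $\mathcal G_0$ on $\mathbf V\setminus\mathbf W$. Hence $\mathcal G^*$ agrees with $\mathcal G$ on $\mathbf V\setminus\mathbf W$, and the two models are defined by the same conditional independences. □
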